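# A short proof of the consistency of the Priestley–Chao estimator with widely orthant dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give one short, self-contained proof of the four theorems of He (2019) on the strong and complete consistency, with rates, of the Priestley–Chao estimator at an interior point. The errors are centered and widely orthant dependent. The smoothness, kernel, and moment assumptions are those of He, and the joint restriction on the design, bandwidth, and dominating coefficients is weaker. The proof uses a single one-sided truncation and an elementary bound for the exponential function. It needs no Bernstein-type inequality, no recentering, and no Kronecker lemma. It also closes a gap in the original proofs of complete consistency.

**MSC:** 62G05; 60F15

**Keywords:** Priestley–Chao estimator; Strong consistency; Complete consistency; Widely orthant dependent errors; One-sided truncation

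## 1 Introduction

Suppose that an unknown function $f$ on $[0,1]$ is observed with noise at nonrandom points $0=x_0\le x_1\le\dots\le x_n=1$, which may depend on $n$:

$$Y_i=f(x_i)+\varepsilon_i,\qquad 1\le i\le n. \tag{1}$$

Given a kernel $K$ and bandwidths $h_n>0$, the estimator of Priestley and Chao [1] is

$$f_n(x)=\sum_{i=1}^n w_{ni}Y_i,\qquad w_{ni}=\frac{x_i-x_{i-1}}{h_n}K\Big(\frac{x-x_i}{h_n}\Big). \tag{2}$$

For independent and identically distributed errors, its weak consistency goes back to [1] and its strong consistency to Benedetti [2]. Yang and Wang [3] allowed negatively associated errors. Wu et al. [4] found rates of strong and complete consistency for extended negatively dependent errors. Both kinds of dependence are covered by the following notion of Wang et al. [5].

**Definition 1.1** A sequence $\{X_i,i\ge1\}$ is *widely orthant dependent* (WOD), with dominating coefficients $g(n)\in[1,\infty)$, if for every $n$ and all real $y_1,\dots,y_n$,

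$$P\Big(\bigcap_{i=1}^n\{X_i>y_i\}\Big)\le g(n)\prod_{i=1}^nP(X_i>y_i),\qquad 
P\Big(\bigcap_{i=1}^n\{X_i\le y_i\}\Big)\le g(n)\prod_{i=1}^nP(X_i\le y_i).$$

When separate coefficients are given for the two inequalities, $g(n)$ is their maximum.

Several classical tail bounds have been carried over to this setting. Shen [6] proved an inequality of Bernstein type, and Chen et al. [7] gave tail inequalities under the upper orthant condition. Lita da Silva [8] derived strong laws from inequalities of Bennett and Fuk–Nagaev type, assuming polynomial growth of $g(n)$ and domination by a fixed random variable.

The closest work is that of He [9], whose Theorems 2.1–2.4 give strong and complete consistency of (2), with rates, under moment conditions that do not depend on $g(n)$. The proofs in [9] are the only ones of these theorems known to us. They truncate on both sides at two different levels, recenter, and apply Shen's inequality. The remainders are handled by estimating their means, by Kronecker's lemma, and by splitting moments into series. The weights and the bias require three further lemmas, largely taken from [3, 4].

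Here all four theorems come from one calculation. We truncate only from above, at $n^{1/p}\log n$, where $p$ is a moment exponent. The exponential moment of a truncated error is bounded directly by moments of the original error, so nothing has to be recentered. The factor $\log n$ makes the remainder immediate: it is eventually zero in the almost sure statements, and it has summable expectations in the complete statements. No result from the cited papers is used without proof.

The devices themselves are classical. Truncating from above and estimating the exponential separately for small and large arguments is the method of Fuk and Nagaev [10]. The logarithmic gain over Bernstein's inequality is familiar from Bennett's bound [11] and was exploited for WOD variables in [8]. The comparison of the weights with an integral and the first-moment estimate of the remainder appear in [9]. Our contribution is the choice of truncation level and exponential parameter that reduces the four theorems to one short argument.

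We write $\log u=\ln\max\{e,u\}$ and $u^+=\max\{u,0\}$, and we extend $f$ by zero outside $[0,1]$. Constants $C$ may change from line to line and depend on $x$, but not on $n$ or $i$. We say that $Z_n\to0$ *completely* if $\sum_nP(|Z_n|>\eta)<\infty$ for every $\eta>0$.

Section 2 states the results, Sect. 3 contains two lemmas, and Sect. 4 gives the proofs.

## 2 Main results

Put

$$\delta_n=\max_{1\le i\le n}(x_i-x_{i-1}),\qquad \rho_n=h_n^{-1}\{(\delta_n/h_n)^\beta+\delta_n^\alpha\},\qquad \ell_n=\log(ng(n)).$$

We assume the following, for some $\alpha>0$, $\beta>0$, and $r>1$.

- (A₁) $|f(u)-f(v)|\le C|u-v|^\alpha$ for $u,v\in[0,1]$.
- (A₂) $K$ is bounded and integrable, $\int_{\mathbb R}K(u)\,du=1$, and $|K(u)-K(v)|\le C|u-v|^\beta$ for $u,v\in\mathbb R$.
- (A₃) $h_n\to0$ and $\rho_n\to0$.
- (A₄) $\{\varepsilon_i,i\ge1\}$ is WOD with dominating coefficients $g(n)$, $E\varepsilon_i=0$ for all $i$, and $\ell_n\delta_n/h_n=o(n^{-1/r})$.

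*Remark 2.1* In place of the last condition in (A₄), He [9] assumes

$$\delta_n/h_n=O\big(n^{-1/r}(\log n)^{-s}\big),\qquad g(n)=O\big(e^{(\log n)^a}\big),\qquad s>1,\quad 0\le a<s.$$

Then $\ell_n=O((\log n)^{\max\{1,a\}})=o((\log n)^s)$, so our condition holds. Thus Theorem 2.1 below contains Theorems 2.1 and 2.2 of [9], and Theorem 2.2 below contains Theorems 2.3 and 2.4 of [9].

**Theorem 2.1** *Assume (A₁)–(A₄) and let $x\in(0,1)$. Then $f_n(x)-f(x)\to0$ almost surely if $\sup_iE|\varepsilon_i|^r<\infty$, and completely if $\sup_iE|\varepsilon_i|^{r+1}<\infty$.*

**Theorem 2.2** *Assume (A₁)–(A₄) and $\int_{\mathbb R}|u|^\alpha|K(u)|\,du<\infty$, and let $x\in(0,1)$. Then*

$$|f_n(x)-f(x)|\le C(\rho_n+h_n^\alpha)+n^{-1/(2r)}Z_n,$$

*where $Z_n\to0$ almost surely if $\sup_iE|\varepsilon_i|^{2r}<\infty$, and completely if $\sup_iE|\varepsilon_i|^{2r+2}<\infty$.*

Apart from the bias, these are the two endpoints of a single statement.

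**Theorem 2.3** *Assume (A₁)–(A₄), and let $x\in(0,1)$ and $r\le p\le2r$. Then*

$$n^{1/r-1/p}\{f_n(x)-Ef_n(x)\}\to0$$

*(i) almost surely if $\sup_iE|\varepsilon_i|^p<\infty$;*

*(ii) completely if $\sup_iE|\varepsilon_i|^{p+p/r}<\infty$.*

*Remark 2.2* Let $\delta_n=O(n^{-1})$ and $h_n=n^{-l}$ with $0<l<\min\{\alpha,\beta/(1+\beta),1-1/r\}$. Then (A₃) holds, and so does the last condition in (A₄) whenever $\log g(n)=o(n^{1-l-1/r})$. If $\alpha=\beta=1$, $r>3/2$, and $\frac1{2r}<l<\frac12-\frac1{4r}$, then $l$ lies in this range and $\rho_n+h_n=o(n^{-1/(2r)})$. Hence Corollaries 2.1–2.4 of [9] follow as well.

## 3 Preliminary lemmas

The first lemma is standard (see [5]) and is our only use of the dependence assumption.

**Lemma 3.1** *If $\{X_i\}$ is WOD, then so is $\{-X_i\}$, with the same $g(n)$. Moreover, for continuous nondecreasing functions $\varphi_i:\mathbb R\to[0,\infty)$,*

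$$E\prod_{i=1}^n\varphi_i(X_i)\le g(n)\prod_{i=1}^nE\varphi_i(X_i).$$

*Proof* In Definition 1.1, replace $y_i$ by $y_i-1/k$ and let $k\to\infty$. This gives the same inequalities for the events $\{X_i\ge y_i\}$ and $\{X_i<y_i\}$, which is the first claim.

Each set $\{u:\varphi_i(u)>z_i\}$ has the form $(y_i,\infty)$ with $y_i\in[-\infty,\infty]$, and Definition 1.1 extends to infinite $y_i$ by taking limits. Therefore

$$P\Big(\bigcap_{i=1}^n\{\varphi_i(X_i)>z_i\}\Big)\le g(n)\prod_{i=1}^nP(\varphi_i(X_i)>z_i).$$

Integrate over $(z_1,\dots,z_n)\in[0,\infty)^n$. □

The second lemma is deterministic.

**Lemma 3.2** *Assume (A₁)–(A₃) and let $x\in(0,1)$. Then $\sum_{i=1}^n|w_{ni}|=O(1)$, and*

$$\Big|\sum_{i=1}^nw_{ni}f(x_i)-f(x)\Big|\le C\rho_n+C\int_{\mathbb R}|K(v)|\min\{1,|h_nv|^\alpha\}\,dv. \tag{3}$$

*Proof* Let $K_n(u)=h_n^{-1}K((x-u)/h_n)$, so that $w_{ni}=(x_i-x_{i-1})K_n(x_i)$. Since $f$ and $K$ are bounded, (A₁) and (A₂) show that on $[x_{i-1},x_i]$ the functions $|K_n|$ and $K_nf$ differ from their values at $x_i$ by at most $C\rho_n$. Integrating over these intervals, whose lengths sum to $1$, and substituting $u=x-h_nv$, we get

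$$\sum_{i=1}^n|w_{ni}|\le\int_{\mathbb R}|K(v)|\,dv+C\rho_n,\qquad 
\Big|\sum_{i=1}^nw_{ni}f(x_i)-\int_{\mathbb R}K(v)f(x-h_nv)\,dv\Big|\le C\rho_n.$$

Also, $|f(u)-f(x)|\le C\min\{1,|u-x|^\alpha\}$ for all real $u$. On $[0,1]$ this is (A₁), and elsewhere it holds because $|u-x|\ge\min\{x,1-x\}>0$. Since $\int K=1$, (3) follows. □

## 4 Proofs of main results

*Proof of Theorem 2.3* We have $f_n(x)-Ef_n(x)=\sum_{i=1}^nw_{ni}\varepsilon_i$. By Lemma 3.2, (A₄), and the boundedness of $K$,

$$\sum_{i=1}^n|w_{ni}|=O(1),\qquad \ell_n\max_{i\le n}|w_{ni}|=o(n^{-1/r}). \tag{4}$$

We use nothing else about the weights. Their positive and negative parts also satisfy (4), so we may assume $w_{ni}\ge0$. Since $\{-\varepsilon_i\}$ satisfies the same hypotheses as $\{\varepsilon_i\}$, it suffices to bound the sum from above.

Put $b_n=n^{1/r-1/p}$ and $T_n=n^{1/p}\log n$, and write $b_n\sum_{i=1}^nw_{ni}\varepsilon_i=U_n+V_n$, where

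$$U_n=b_n\sum_{i=1}^nw_{ni}\min\{\varepsilon_i,T_n\},\qquad V_n=b_n\sum_{i=1}^nw_{ni}(\varepsilon_i-T_n)^+.$$

*The truncated sum.* This step needs only $\sup_iE|\varepsilon_i|^p<\infty$, which holds in both cases. Let $q=\min\{p,2\}>1$. For all real $u$ and $L$,

$$e^{\min\{u,L\}}\le1+u+|u|^q+e^L|u|^p. \tag{5}$$

Indeed, if $|u|\le1$, then $e^u\le1+u+u^2\le1+u+|u|^q$. If $|u|>1$, then $u+|u|^q\ge0$ and $e^L\le e^L|u|^p$.

Fix $\eta>0$, and set $t_{ni}=3\ell_nb_nw_{ni}/\eta$ and $L_n=T_n\max_it_{ni}$. By (4), $\max_it_{ni}=o(n^{-1/p})$. Hence $e^{L_n}=n^{o(1)}$ and, for each fixed $k>1$,

$$\sum_{i=1}^nt_{ni}^k\le\big(\max_it_{ni}\big)^{k-1}\sum_{i=1}^nt_{ni}=o\big(\ell_nn^{1/r-k/p}\big).$$

Take $k=q$ and $k=p$. Since $q/p\ge1/r$ and $1>1/r$, we obtain

$$\sum_{i=1}^n\big(t_{ni}^q+e^{L_n}t_{ni}^p\big)=o(\ell_n). \tag{6}$$

Now apply Markov's inequality, Lemma 3.1, and (5) with $u=t_{ni}\varepsilon_i$ and $L=L_n$. The linear term in (5) has mean zero, so by (6),

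$$
\begin{aligned}
P(U_n>\eta)&\le g(n)e^{-3\ell_n}\prod_{i=1}^nEe^{t_{ni}\min\{\varepsilon_i,T_n\}}\\
&\le g(n)e^{-3\ell_n}\prod_{i=1}^n\big(1+Ct_{ni}^q+Ce^{L_n}t_{ni}^p\big)\\
&\le g(n)e^{-3\ell_n+o(\ell_n)}\le n^{-2}
\end{aligned}\tag{7}
$$

for all large $n$, because $e^{\ell_n}\ge ng(n)$ and $g(n)\ge1$.

*The remainder in case (i).* Since $p>1$,

$$\sum_{i=1}^\infty P(\varepsilon_i>T_i)\le\sum_{i=1}^\infty\frac{C}{i(\log i)^p}<\infty.$$

So almost surely $\varepsilon_i\le T_i$ for all but finitely many $i$. As $T_n\uparrow\infty$, it follows that $\max_{i\le n}\varepsilon_i\le T_n$, and hence $V_n=0$, for all large $n$. By (7) and the Borel–Cantelli lemma, $\limsup_nU_n\le0$ almost surely. This proves (i).

*The remainder in case (ii).* Let $m=p+p/r\ge r+1>2$. From $(u-T_n)^+\le T_n^{1-m}|u|^m$ and (4),

$$EV_n\le Cb_nT_n^{1-m}=\frac{C}{n(\log n)^{m-1}}.$$

This is summable, so $V_n\to0$ completely by Markov's inequality. Together with (7), this proves (ii). □

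*Proof of Theorems 2.1 and 2.2* The left side of (3) is $|Ef_n(x)-f(x)|$. It tends to zero by dominated convergence, and it is at most $C(\rho_n+h_n^\alpha)$ when $\int|v|^\alpha|K(v)|\,dv<\infty$. Apply Theorem 2.3 with $p=r$ for Theorem 2.1, and with $p=2r$ for Theorem 2.2. □

*Remark 4.1* The factor $\log n$ in $T_n$ also repairs a step in [9]. The proofs of Theorems 2.2 and 2.4 there truncate at $n^{1/p}$, with $p=r$ and $p=2r$ respectively, and arrive at the series

$$\sum_{n=1}^\infty n^{1/r-1/p}\sup_{i\ge1}E\big[|\varepsilon_i|\mathbf 1_{\{|\varepsilon_i|>n^{1/p}\}}\big].$$

They bound it by moving the supremum outside the sum, but the series can diverge under the stated hypotheses. Let the $\varepsilon_i$ be independent and symmetric, with $|\varepsilon_i|=2i^{1/p}$ with probability $i^{-1-1/r}$ and $\varepsilon_i=0$ otherwise. Then $E|\varepsilon_i|^{p+p/r}=2^{p+p/r}$ for every $i$, while the choice $i=n$ shows that the $n$th term is at least $2/n$. The gap affects only the argument: by Remark 2.1, the theorems of [9] hold as stated.
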